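# Riemannian Smoothness of Neural Network Losses by Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Flynn et al. (2026), which states that the training loss of a two layer network has bounded gradient and Hessian in both a conformal metric and a warped product metric. The proof is a rescaling of coordinates. Around any point, a suitable change of units bounds the derivatives of the loss and of the metric by constants independent of that point. This handles both metrics at once, without their individual Hessian formulas or a blockwise calculation of the Hessian of the loss. The argument also applies to networks of any depth and to covariant derivatives of any order.

## 1 Introduction

Convergence rates for gradient methods usually depend on a global bound for the Hessian of the objective. A weaker requirement is $(L_0,L_1)$-smoothness (Zhang et al., 2020),

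$$\|\operatorname{Hess} f(x)\|\le L_0+L_1\|\operatorname{grad} f(x)\|, \tag{1}$$

and Li et al. (2023) allow more general functions of the gradient norm on the right. Flynn et al. (2026) showed that a two layer network can violate all of these conditions. They also showed that a change of geometry removes the difficulty: in two explicit metrics determined by the output weights, the loss has bounded Riemannian gradient and Hessian (their Theorem 5.3). Their convergence guarantees for network training rest on this result.

Their proof, the only one we know of, has four parts. It derives a growth criterion from the conformal Hessian formula. It derives a second criterion from an eight term expansion of the warped product Hessian. It calculates and estimates three first derivative blocks and six second derivative blocks of the loss. Finally, it matches the estimates to each criterion.

We replace these steps by one substitution. The logits have the form $p\,y(q)$, where $p$ holds the output weights and $y$ has bounded derivatives, so the only large quantity is $p$. If we measure $q$ in units of $1/\rho$, where $\rho=\sqrt{1+\|p\|^2}$, each derivative of $y$ gains a factor $1/\rho$, which cancels $p$. These are also the units in which the two metrics measure $q$.

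**Contributions.**

- We prove the full theorem by rescaling, including its assertions about function classes (Theorem 5.2). The entire proof consists of Appendix A, which derives a textbook identity, and Appendix C.1.
- We apply the same argument to any depth and any order of derivative (Theorem 5.3).

The proof does not use the general growth criteria of Flynn et al. For completeness, we recover those criteria and their characterization of (1) from the same identity (Theorems 4.3 and 4.4).

## 2 Background

Vectors carry the Euclidean norm and weight matrices carry the Frobenius norm. We write $D$ for the ordinary derivative and measure derivatives in operator norm. The symbols $\operatorname{grad}$, $\operatorname{Hess}$ and $\langle\cdot,\cdot\rangle$ are Euclidean unless a metric is indicated.

A Riemannian metric $g$ on $\mathbb R^n$ is a smooth field of inner products, and $\nabla$ denotes its Levi-Civita connection. The gradient and Hessian of a $C^2$ function are defined by

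$$g(\operatorname{grad}^g f,X)=Df[X],\qquad \operatorname{Hess}^g f[X,Y]=g(\nabla_X\operatorname{grad}^g f,Y).$$

Their $g$-norms do not depend on the choice of coordinates. The Hessian is symmetric, so its norm is the maximum of $|\operatorname{Hess}^g f[X,X]|$ over $g$-unit vectors $X$.

**Definition 2.1.** A smooth $h:\mathbb R^n\to\mathbb R$ determines the **conformal metric** $g^{\mathrm c}_x(X,X)=e^{2h(x)}\|X\|^2$.

**Definition 2.2.** A smooth $h:\mathbb R^m\to\mathbb R_{>0}$ determines the **warped product metric** on $\mathbb R^m\times\mathbb R^n$, given for $X=(U,V)$ by $g^{\mathrm w}_{(p,q)}(X,X)=\|U\|^2+h(p)^2\|V\|^2$.

We use one fact about Hessians, the usual Christoffel symbol formula (Lee, 2018). With $G=\operatorname{grad}^g f(x)$, and $D_Zg$ the ordinary derivative of $g$ in the direction $Z$, it reads

$$\operatorname{Hess}^g f[X,X]=D^2f[X,X]-(D_Xg)(X,G)+\tfrac12(D_Gg)(X,X). \tag{2}$$

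In particular, **at a point where the matrix of $g$ is the identity**,

$$\|\operatorname{grad}^g f\|_g=\|Df\|,\qquad \|\operatorname{Hess}^g f\|_g\le\|D^2f\|+\tfrac32\|Dg\|\,\|Df\|. \tag{3}$$

## 3 Related work

**Smoothness of network losses.** The two metrics, the function classes below, and the treatment of the hidden layer as a feature map with bounded derivatives all come from Flynn et al. (2026). Earlier, Flynn (2017) bounded the Hessian within each layer of a deep network by a polynomial in the norms of later layers, and built parameter dependent norms from these bounds. The weights in our Theorem 5.3 follow that idea. Wang (2026) and Mu & Klabjan (2026) prove polynomial smoothness estimates for deep networks in the Euclidean metric. When the Euclidean Hessian grows polynomially, Proposition 4.4 of Flynn et al. (2026) already gives a bounded Hessian in a conformal metric of sufficiently high degree.

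**Normalized coordinates.** Estimating tensors in charts where the metric is uniformly controlled is standard for manifolds of bounded geometry and uniformly regular manifolds (Amann, 2014; Disconzi et al., 2014). In optimization, bounding the derivative of a metric in its own local norm is the idea behind self-concordance (Nesterov & Nemirovskii, 1994). We borrow this viewpoint but use no theorem from these works. Our observation is that the affine charts that normalize $g^{\mathrm c}$ and $g^{\mathrm w}$ also normalize the network.

## 4 Function classes

The main theorem refers to two classes of $C^2$ functions. All constants below are nonnegative. We have multiplied the original gradient conditions by $\|\operatorname{grad}h\|$, which gives equivalent definitions with no separate case for $\operatorname{grad}h=0$.

**Definition 4.1.** The class $(\mathrm c,h)$ consists of those $f$ for which there are $K_1,K_2$ such that, everywhere,

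$$\|\operatorname{Hess}f\|\le K_2e^{2h},\qquad \|\operatorname{grad}f\|\,\|\operatorname{grad}h\|\le K_1e^{2h}.$$

**Definition 4.2.** The class $(\mathrm w,h)$ consists of those $f(p,q)$ for which there are $K_p,K_q,K_{pp},K_{pq},K_{qq}$ such that, everywhere,

$$\|\partial_p^2f\|\le K_{pp},\qquad \|\partial_p\partial_qf\|\le K_{pq}h,\qquad \|\partial_q^2f\|\le K_{qq}h^2,$$

$$\|\partial_pf\|\,\|\operatorname{grad}h\|\le K_ph,\qquad \|\partial_qf\|\,\|\operatorname{grad}h\|\le K_qh^2.$$

The next two results are Theorems 4.3 and 4.5 of Flynn et al. (2026), with their conformal constant $K_2+3K_1$ reduced to $K_2+K_1$. Neither is used in Section 5.

**Theorem 4.3.** *Functions in $(\mathrm c,h)$ satisfy $\|\operatorname{Hess}^{\mathrm c}f\|_{\mathrm c}\le K_2+K_1$. Functions in $(\mathrm w,h)$ satisfy*

$$\|\operatorname{Hess}^{\mathrm w}f\|_{\mathrm w}\le\max\{K_{pp},K_{qq}+K_p\}+K_{pq}+K_q.$$

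**Theorem 4.4.** *Let $f:\mathbb R^n\to\mathbb R$ be $C^\infty$, and take $e^{2h}=(1+\|\operatorname{grad}f\|^2)^{1/2}$. Then (1) holds everywhere for some $L_0,L_1$ exactly when $\|\operatorname{Hess}^{\mathrm c}f\|_{\mathrm c}$ is bounded.*

## 5 Model smoothness

Fix inputs $z_1,\dots,z_N$ and one-hot labels $v_1,\dots,v_N$. Let $q=(w_1,b_1)$ be the hidden layer parameters, and collect the output weights and biases in the matrix $p=[\,w_2\ \ b_2\,]$. The training loss is

$$\begin{aligned}
f&=\frac1N\sum_{i=1}^Nf_i, & f_i(p,q)&=J_i\big(p\,y_i(q)\big),\\
y_i(q)&=\begin{pmatrix}\sigma(w_1z_i+b_1)\\1\end{pmatrix}, & J_i(x)&=-v_i^Tx+\log\sum_ke^{x_k}.
\end{aligned} \tag{4}$$

**Assumption 5.1.** *The function $\sigma$ is $C^2$, and $\sigma,\sigma',\sigma''$ are bounded.*

Each coordinate of $y_i$ is either constant or $\sigma$ of a fixed linear function of $q$. Hence there is a constant $K$ such that

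$$\|y_i(q)\|,\ \|Dy_i(q)\|,\ \|D^2y_i(q)\|\le K\qquad\text{for all } i,q. \tag{5}$$

**Theorem 5.2** (Theorem 5.3 of Flynn et al., 2026). *Suppose Assumption 5.1 holds. Let $g^{\mathrm c}$ be the conformal metric of $h_1(p,q)=\frac12\ln(1+\|p\|^2)$, and let $g^{\mathrm w}$ be the warped product metric of $h_2(p)=\sqrt{1+\|p\|^2}$. Then the loss (4) belongs to both $(\mathrm c,h_1)$ and $(\mathrm w,h_2)$. For $g\in\{g^{\mathrm c},g^{\mathrm w}\}$ it satisfies, at every point,*

$$\|\operatorname{grad}^gf\|_g\le4K,\qquad \|\operatorname{Hess}^gf\|_g\le4K^2+12K.$$

*The same conclusions hold for every minibatch average of the $f_i$.*

We outline the proof, which is given in Appendix C.1. Fix $(p,q)$, put $\rho=\sqrt{1+\|p\|^2}$, and write nearby points as $(p+\theta a,\ q+b/\rho)$. Here $\theta=1$ for the warped metric and $\theta=1/\rho$ for the conformal one. At $(a,b)=0$ the metric is then the identity, and its derivative has norm at most $1$. The logits become

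$$p\,y(q+b/\rho)+\theta a\,y(q+b/\rho).$$

Their first two derivatives at the origin are bounded independently of $(p,q)$, since differentiating the first term always produces a factor $1/\rho$. The cross entropy has bounded derivatives, so (3) gives both Riemannian bounds. Class membership follows by converting back to the original units.

The theorem supplies what the optimization analysis requires. Both metrics dominate the Euclidean one and are therefore complete. Taylor's formula along a geodesic gives

$$f(\operatorname{Exp}_x X)\le f(x)+Df(x)[X]+(2K^2+6K)\|X\|_g^2.$$

Moreover $f\ge0$, and uniformly sampled minibatch gradients are unbiased and have $g$-norm at most $4K$. These are the hypotheses of the Adagrad-Norm guarantee in Theorem 5.6 of Flynn et al. (2026).

### 5.1 Deeper models and higher derivatives

For a network with $d\ge2$ layers and input $z$, absorb the biases into matrices $W_1,\dots,W_d$ and set

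$$y_0=(z,1),\qquad x_j=W_jy_{j-1},\qquad y_j=(\sigma(x_j),1).$$

The loss is $f=\frac1N\sum_iJ_i(x_d(z_i))$. For $0\le j\le d$, let $\lambda_j=\prod_{l=j+1}^d\sqrt{1+\|W_l\|^2}$, so that $\lambda_d=1$. For $U=(U_1,\dots,U_d)$ define

$$g^{\mathrm w}(U,U)=\sum_{j=1}^d\lambda_j^2\|U_j\|^2,\qquad g^{\mathrm c}(U,U)=\lambda_1^2\sum_{j=1}^d\|U_j\|^2. \tag{6}$$

When $d=2$ these are the metrics of Theorem 5.2.

**Theorem 5.3.** *Let $k\ge2$, and let $\sigma$ be $C^k$ with $\sigma,\sigma',\dots,\sigma^{(k)}$ bounded. In each of the metrics (6), the covariant derivatives $\nabla f,\dots,\nabla^kf$ have globally bounded norm.*

## 6 Conclusion

The Riemannian smoothness of these losses follows from a change of units that controls the network and the metric together. Since the argument needs no formula specific to either geometry, it carries over to deeper networks and higher derivatives. We have not optimized the constants, and we have not studied the cost of computing geodesics of (6) when $d>2$.

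# Appendix

## A Background on Riemannian Hessians

We derive (2). Let $X,Z$ be constant vector fields. The connection is compatible with $g$, and it is torsion free, so $\nabla_XZ=\nabla_ZX$. Differentiating $g(\operatorname{grad}^gf,X)=Df[X]$ along $X$ gives

$$\operatorname{Hess}^gf[X,X]=D^2f[X,X]-g(\nabla_XX,G).$$

Also,

$$g(\nabla_XX,Z)=(D_Xg)(X,Z)-g(X,\nabla_ZX)=(D_Xg)(X,Z)-\tfrac12(D_Zg)(X,X).$$

Taking $Z$ to be the value of $G$ at the point in question proves (2).

## B Proofs for Section 4

### B.1 Proof of Theorem 4.3

In the conformal case, $D_Zg=2\,Dh[Z]\,g$ and $G=e^{-2h}\operatorname{grad}f$. For a Euclidean unit vector $X$, (2) becomes

$$\operatorname{Hess}^{\mathrm c}f[X,X]=D^2f[X,X]+\big\langle\operatorname{grad}f,\ (I-2XX^T)\operatorname{grad}h\big\rangle.$$

The matrix $I-2XX^T$ is a reflection, so it preserves norms. Taking absolute values and maximizing over $X$ gives

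$$\Big|\,e^{2h}\|\operatorname{Hess}^{\mathrm c}f\|_{\mathrm c}-\|\operatorname{Hess}f\|\,\Big|\le\|\operatorname{grad}f\|\,\|\operatorname{grad}h\|. \tag{7}$$

Definition 4.1 now gives the bound $K_2+K_1$.

In the warped case, $G=(\partial_pf,\ h^{-2}\partial_qf)$, and (2) for $X=(U,V)$ becomes

$$\operatorname{Hess}^{\mathrm w}f[X,X]=D^2f[X,X]-\frac2h\langle\operatorname{grad}h,U\rangle\langle\partial_qf,V\rangle+h\langle\operatorname{grad}h,\partial_pf\rangle\|V\|^2.$$

Put $\alpha=\|U\|$ and $\beta=h\|V\|$. By Definition 4.2, the absolute value of this expression is at most

$$K_{pp}\alpha^2+2(K_{pq}+K_q)\alpha\beta+(K_{qq}+K_p)\beta^2.$$

For a $g^{\mathrm w}$-unit vector, $\alpha^2+\beta^2=1$ and $2\alpha\beta\le1$. The stated bound follows. □

### B.2 Proof of Theorem 4.4

Write $t=\|\operatorname{grad}f\|$. Then $\operatorname{grad}h=(\operatorname{Hess}f)\operatorname{grad}f/(2+2t^2)$, so the right side of (7) is at most $\frac12\|\operatorname{Hess}f\|$. (Flynn et al. obtain this factor $\frac12$ from an eigenvalue calculation.) Thus

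$$\tfrac12\|\operatorname{Hess}f\|\le\sqrt{1+t^2}\,\|\operatorname{Hess}^{\mathrm c}f\|_{\mathrm c}\le\tfrac32\|\operatorname{Hess}f\|.$$

Both implications follow, since $(1+t)/\sqrt2\le\sqrt{1+t^2}\le1+t$. □

## C Proofs for Section 5

### C.1 Proof of Theorem 5.2

All the required inequalities are preserved by averaging, so it suffices to treat one example, $f(p,q)=J(p\,y(q))$. Fix a point $(p,q)$ and put $\rho=\sqrt{1+\|p\|^2}$. Introduce coordinates $(a,b)$ by

$$\Phi(a,b)=(p+\theta a,\ q+b/\rho),\qquad \theta=\begin{cases}1&\text{for }g^{\mathrm w},\\ 1/\rho&\text{for }g^{\mathrm c}.\end{cases}$$

Here $p,q,\rho,\theta$ are constants, with $\|p\|\le\rho$ and $\theta\le1\le\rho$. Let $F=f\circ\Phi$, and let $\bar g$ be the metric expressed in these coordinates.

**The loss.** By (5), the function $Y(b)=y(q+b/\rho)$ is bounded by $K$, and its first two derivatives are bounded by $K/\rho$. Along a Euclidean unit direction $(a,b)$, the logits are $x(t)=(p+t\theta a)\,Y(tb)$. At $t=0$,

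$$\|x'\|=\|\theta aY+p\,DY[b]\|\le2K,\qquad \|x''\|=\|2\theta a\,DY[b]+p\,D^2Y[b,b]\|\le3K.$$

Let $s$ be the vector of softmax probabilities. Then $\operatorname{grad}J=s-v$ has norm at most $2$, and $\operatorname{Hess}J=\operatorname{diag}(s)-ss^T$ lies between $0$ and $I$. Since $(J\circ x)'=DJ[x']$ and $(J\circ x)''=D^2J[x',x']+DJ[x'']$,

$$\|DF(0)\|\le4K,\qquad \|D^2F(0)\|\le M:=4K^2+6K. \tag{8}$$

**The metric.** Put $r(a)=(1+\|p+\theta a\|^2)/\rho^2$. The matrix of $\bar g$ is $\operatorname{diag}(I,\ r(a)I)$ in the warped case and $r(a)I$ in the conformal case. We have $r(0)=1$ and

$$\|Dr(0)\|=\frac{2\theta\|p\|}{1+\|p\|^2}\le1.$$

So in both cases $\bar g(0)=I$ and $\|D\bar g(0)\|\le1$. Applying (3) to $F$ and $\bar g$ at the origin, and using (8), we obtain

$$\|\operatorname{grad}^gf(p,q)\|_g\le4K,\qquad \|\operatorname{Hess}^gf(p,q)\|_g\le M+\tfrac32\cdot4K=4K^2+12K.$$

**The classes.** It remains to read (8) in the original coordinates, noting that $4K\le M$. The choice $\theta=1$ gives

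$$\|\partial_p^i\partial_q^jf(p,q)\|\le M\rho^j\qquad(1\le i+j\le2).$$

Since $h_2=\rho\ge1$ and $\|\operatorname{grad}h_2\|=\|p\|/\rho\le1$, Definition 4.2 holds with every constant equal to $M$. The choice $\theta=1/\rho$ gives

$$\|\operatorname{grad}f(p,q)\|\le M\rho,\qquad \|\operatorname{Hess}f(p,q)\|\le M\rho^2.$$

Since $e^{2h_1}=\rho^2$ and $\|\operatorname{grad}h_1\|=\|p\|/\rho^2\le1$, Definition 4.1 holds with $K_1=K_2=M$. □

### C.2 Proof of Theorem 5.3

Again it suffices to treat one example. Fix $W$ and evaluate the $\lambda_j$ there. Put $\mu_j=\lambda_j$ in the warped case and $\mu_j=\lambda_1$ in the conformal case, so that $\mu_j\ge\lambda_j\ge1$ for $1\le j\le d$. Use coordinates $A=(A_1,\dots,A_d)$ in which the weights are $W_j+A_j/\mu_j$. All derivatives below are taken in $A$ at $A=0$. Constants in $O(\cdot)$ may depend on the data, the architecture, $\sigma$ and $k$, but not on $W$.

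We claim that the derivatives of $x_j$ and $y_j$ of orders $1,\dots,k$ are $O(1/\lambda_j)$. This holds for the constant $y_0$. Assume it for $y_{j-1}$, and write

$$x_j=W_jy_{j-1}+\mu_j^{-1}A_jy_{j-1}.$$

The derivatives of the first term are $O(\|W_j\|/\lambda_{j-1})=O(1/\lambda_j)$. Those of the second term are $O(1/\mu_j)=O(1/\lambda_j)$ by the product rule, because $y_{j-1}$ and its derivatives are $O(1)$. This proves the claim for $x_j$.

By the chain rule, each derivative of $\sigma(x_j)$ is a sum of terms, each a bounded derivative of $\sigma$ times one or more derivatives of $x_j$. Since $\lambda_j\ge1$, the claim follows for $y_j$.

The derivatives of $J$ of positive order are polynomials in the softmax probabilities, so they are bounded. Hence the derivatives of $F=J(x_d)$ of orders $1,\dots,k$ are $O(1)$.

In these coordinates the metric $\bar g$ is diagonal, and each diagonal entry is a possibly empty product of factors

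$$\frac{1+\|W_l+A_l/\mu_l\|^2}{1+\|W_l\|^2}.$$

Each factor is a quadratic polynomial in $A$ with constant term $1$ and coefficients of absolute value at most $1$. Thus $\bar g(0)=I$, and the derivatives of $\bar g$ up to order $k$ are $O(1)$.

Finally, a covariant derivative is a partial derivative plus Christoffel terms, and the Christoffel symbols are polynomials in $\bar g^{-1}$ and $D\bar g$. Using $D(\bar g^{-1})=-\bar g^{-1}(D\bar g)\bar g^{-1}$, induction shows that for $1\le s\le k$ each component of $\nabla^sF$ is a fixed polynomial in the entries of $\bar g^{-1}$ and the derivatives of $F$ and $\bar g$ of orders $1,\dots,s$. These components are therefore $O(1)$ at the origin. The coordinate basis is orthonormal there, so $\|\nabla^sf(W)\|_g=O(1)$. □
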